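\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tv}{tv}

\title{Constrained Reinforcement Learning Has Zero Duality Gap\\
Exactly When the Policy Observes a Sufficient Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that must meet several requirements at once are commonly trained by Lagrangian methods. The usual justification is that constrained reinforcement learning has zero duality gap. That theorem concerns policies that see the whole state, whereas policies in use see only features, sensor readings or the cell of a grid. We determine when it extends to such policies. For discounted models on Borel spaces with densities, the gap vanishes for all strictly feasible problems if and only if the observation is a sufficient statistic for the discounted state distributions that the policies generate. Otherwise a single constraint is enough to create a gap. For general observations we bound the gap by a product of two errors, the failure of sufficiency and the variation of action values among states that look alike. The constant in this bound is optimal. For Lipschitz models aggregated into cells of diameter $h$, the gap is $O(h^2)$. Under a coverage condition we prove a lower bound for every model that is also linear in the failure of sufficiency. Finally, for finite models the criterion can be tested in polynomial time.
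\end{abstract}

\section{Introduction}

A learning agent is rarely judged by one number. It may have to reach a goal while staying safe and keeping within an energy budget. Constrained reinforcement learning (RL) expresses such requirements as lower bounds on value functions, and primal-dual algorithms handle them by adjusting one multiplier per requirement. These algorithms work on the dual problem, so it matters whether the dual and primal values agree.

Paternain, Chamon, Calvo-Fullana and Ribeiro \cite[Theorem 1]{paternain} proved that they agree for bounded rewards under Slater's condition, when every stationary policy of the state is allowed. They also gave an approximate version for parametrizations that approximate every such policy uniformly \cite[Theorem 2]{paternain}. Both results need the policy to tell all states apart. If two states produce the same input to the policy, the first result does not apply, and the approximation error in the second is at least one. This happens with state aggregation, which is used in the experiment of \cite{paternain}, and also with lossy features, partial observations and finite memory.

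This paper treats policies that act on an arbitrary observation $\phi(s)$ of the state $s$. We prove the following.
\begin{enumerate}
\item In models with densities, as in \cite{paternain}, the duality gap is zero for all strictly feasible problems if and only if the discounted law of the state given the observation does not depend on the policy. When this fails, there is a gap with only one constraint (Theorem~\ref{T:main}). Theorem 1 of \cite{paternain} is the ``if'' part for $\phi(s)=s$.
\item For general observations the gap is controlled by a product of two errors, with an optimal constant (Theorem~\ref{T:product}). The policies need not approximate the fully observed optimum. Under a coverage condition, the dependence on the first error is of the right order in every model (Theorem~\ref{T:twosided}).
\item In finite models, the condition for a zero gap can be checked in polynomial time (Theorem~\ref{T:test}).
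\end{enumerate}

\subsection{Related Work}

\textbf{Fully observed models.} Strong duality for constrained Markov decision processes (MDPs) rests on the convexity of the set of occupation measures \cite{borkar,altman}. It has recently been proved for weakly communicating average-reward models \cite{yu}. Other work reduces the randomization that is needed, to none in atomless models \cite{fp} and to finite mixtures in general \cite{dufour}. In all these results the policy sees the state. They are complementary to ours.

\textbf{Partially observed models.} M\"uller and Mont\'ufar \cite{muller} describe the occupation measures of memoryless policies in finite models by polynomial constraints. State aggregation is studied further in \cite{dressler}, and value functions in \cite{anderson}. It is known that the occupation set can be non-convex and can carry spurious local maxima \cite{muller}, and that optimizing over it is NP-hard \cite{vlassis}. Zaccaria et al.\ \cite{zaccaria} treat constraints by passing to a fully observed finite-window model, with an error that is linear in a filter-stability bound.

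\textbf{Information structures and convexity.} The closest converse we know is due to Parmentier et al.\ \cite{parmentier}, who characterize soluble influence diagrams by the convexity of their achievable moments. Kuhn's theorem on perfect recall \cite{kuhn} is an older result of this kind. These are conditions on a finite graph or game tree. Ours concerns one given transition kernel, with stationary policies on Borel spaces. Moreover, non-convexity alone does not give a gap with one constraint, since a non-convex set can have only convex planar projections.

\textbf{State abstraction.} Policy-independent conditional laws arise in backward kinematic inseparability \cite{misra}, and related conditions are used in \cite{allen}. The sufficiency half of Theorem~\ref{T:main} is a short extension of the classical mixing argument for MDPs. The main work is in the converse. We take the notions of sufficiency and deficiency from statistics \cite{halmos,lecam}. The product form in Theorem~\ref{T:product} is analogous to double robustness in off-policy evaluation \cite{tang}.

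\section{Constrained Reinforcement Learning from Observations}

Let the state, action and observation spaces $\calS,\calA,\calZ$ be standard Borel, with $|\calA|\ge2$. Fix an initial law $\mu$, a transition kernel $p(\cdot|s,a)$, a discount factor $\gamma\in(0,1)$ and an observation map $\phi:\calS\to\calZ$. All sets, maps and kernels are Borel. A \emph{policy} is a probability kernel $\pi(da|z)$ from $\calZ$ to $\calA$, and $\Pi$ is the set of all policies. A \emph{deterministic} policy is a map $\sigma:\calZ\to\calA$. Noisy observations and finite windows of past observations fit this model once they are appended to the state.

Write $P_\pi(\cdot|s)=\int p(\cdot|s,a)\,\pi(da|\phi(s))$. The occupation measures of the state, the state--action pair and the observation are
\[
d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\pi^t,\qquad
\rho_\pi(ds,da)=d_\pi(ds)\,\pi(da|\phi(s)),\qquad
q_\pi=\phi_\#d_\pi ,
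\]
where $\phi_\#$ denotes the image of a measure under $\phi$. Let $K_\pi(ds|z)$ be the conditional law of $s$ given $\phi(s)=z$ under $d_\pi$. It is unique up to $q_\pi$-null sets, and it is carried by $\phi^{-1}(z)$ for $q_\pi$-almost every $z$.

A bounded reward $r:\calS\times\calA\to\R$ has expected discounted sum $V_r(\pi)=(1-\gamma)^{-1}\int r\,d\rho_\pi$. Given bounded rewards $r_0,\dots,r_m$ and thresholds $c_1,\dots,c_m$, put $V_i=V_{r_i}$ and consider
\begin{equation}\label{P}\tag{PI}
P^\star=\sup_{\pi\in\Pi}\ V_0(\pi)\quad\text{subject to}\quad V_i(\pi)\ge c_i,\quad i=1,\dots,m .
\end{equation}
\emph{Slater's condition} asks that some $\pi\in\Pi$ satisfy every constraint strictly.

We record some standard identities. Let $\tv(\alpha,\alpha')=\sup_B|\alpha(B)-\alpha'(B)|$. For two kernels on $\calZ$, $\tv(K,K')$ denotes the function $z\mapsto\tv(K(\cdot|z),K'(\cdot|z))$. It is Borel, because the supremum can be taken over a countable generating algebra. The flow equation is
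\begin{equation}\label{E:flow}
d_\pi=(1-\gamma)\mu+\gamma\int p(\cdot|x)\,\rho_\pi(dx).
\end{equation}
Subtracting two flow equations and iterating gives
\begin{equation}\label{E:diff}
d_\pi-d_{\pi'}=\gamma\, d_\pi(P_\pi-P_{\pi'})\sum_{t\ge0}\gamma^tP_{\pi'}^t,
\qquad
\tv(d_\pi,d_{\pi'})\le\frac{\gamma}{1-\gamma}\int\tv(\pi,\pi')\,dq_\pi .
\end{equation}
Let $Q_r^\pi(s,a)$ be the expected discounted reward from taking $a$ at $s$ and following $\pi$ afterwards. The performance difference identity \cite{kakade} reads
\begin{equation}\label{E:pdl}
V_r(\pi)-V_r(\pi')=\frac1{1-\gamma}\iiint Q_r^{\pi'}(s,a)\,(\pi-\pi')(da|z)\,K_\pi(ds|z)\,q_\pi(dz).
\end{equation}

\section{The Duality Gap Vanishes Exactly for Sufficient Observations}

The dual function and the dual problem of \eqref{P} are
\begin{equation}\label{D}\tag{DI}
D(\lambda)=\sup_{\pi\in\Pi}\Big[V_0(\pi)+\sum_{i=1}^m\lambda_i\big(V_i(\pi)-c_i\big)\Big],
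\qquad D^\star=\inf_{\lambda\in\R^m_+}D(\lambda).
\end{equation}
Always $D^\star\ge P^\star$. The following property decides whether equality holds for all rewards.

\begin{definition}
The observation $\phi$ is \emph{sufficient} if a single kernel $K$ is a version of $K_\pi$ for every $\pi\in\Pi$.
\end{definition}

This is sufficiency in the statistical sense for the family $\{d_\pi\}$, with the policy as the unknown parameter. It does not involve the rewards. It neither implies nor follows from the Markov property of the observation process (Section~\ref{S:examples}). For the converse we need densities.

\begin{assumption}\label{A:dens}
There is a probability measure $\nu$ on $\calZ$ such that $\phi_\#\mu\ll\nu$ and $\phi_\#p(\cdot|s,a)\ll\nu$ for all $(s,a)$.
\end{assumption}

Assumption~\ref{A:dens} holds for every $\phi$ when the initial law and the transitions have Lebesgue densities, as in \cite{paternain}. It holds for all dynamics when $\calZ$ is countable. The densities need not be bounded, positive or continuous.

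\begin{theorem}\label{T:main}
Consider the following statements.
\begin{itemize}
\item[(a)] The observation $\phi$ is sufficient.
\item[(b)] The set $\calR=\{\rho_\pi:\pi\in\Pi\}$ is convex.
\item[(c)] $P^\star=D^\star$ for every $m$ and all bounded rewards and thresholds satisfying Slater's condition.
\item[(d)] Statement (c) holds for $m=1$.
\item[(e)] For every bounded $r$, each local maximum of $\rho\mapsto\int r\,d\rho$ on $(\calR,\tv)$ is a global maximum.
\end{itemize}
In every model, (a) implies all the others. Under Assumption~\ref{A:dens}, the five statements are equivalent.
\end{theorem}

The proof occupies the rest of this section. It begins with the familiar description of the dual value by mixtures.

\begin{proposition}\label{P:hull}
Let $\calV$ be the convex hull of $\{(V_0(\pi),\dots,V_m(\pi)):\pi\in\Pi\}$. Then
\[
D^\star=\max\{v_0:\ v\in\overline{\calV},\ v_i\ge c_i\text{ for }i\ge1\},
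\]
with $\max\emptyset=-\infty$. Under Slater's condition the supremum over $\calV$ has the same value, and the infimum in \eqref{D} is attained.
\end{proposition}

\begin{proof}
We have $D(\lambda)=\max_{v\in\overline\calV}[v_0+\sum_i\lambda_i(v_i-c_i)]$. The set $\overline\calV$ is compact and convex, and the bracket is affine in each of $v$ and $\lambda$. The minimax theorem \cite{sion} therefore gives the formula. Under Slater's condition, move a maximizer slightly towards a strictly feasible point of $\calV$. The resulting point is strictly feasible, so it is a limit of feasible points of $\calV$. Slater's condition also makes the continuous function $D$ coercive on $\R^m_+$.
\end{proof}

The next lemma compares a mixture of policies with a single policy.

\begin{lemma}\label{L:mix}
Let $\pi_1,\dots,\pi_n\in\Pi$, and let $\alpha_j\ge0$ sum to one. Put $\bar q=\sum_j\alpha_jq_{\pi_j}$, choose nonnegative versions $w_j=\alpha_j\,dq_{\pi_j}/d\bar q$ that sum to one everywhere, and set $\bar\pi(\cdot|z)=\sum_jw_j(z)\pi_j(\cdot|z)$. For every bounded $r$ and every probability kernel $K$ from $\calZ$ to $\calS$,
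\begin{equation}\label{E:mix}
\sum_j\alpha_jV_r(\pi_j)-V_r(\bar\pi)
=\sum_j\frac{\alpha_j}{1-\gamma}\iiint Q_r^{\bar\pi}(s,a)\,(\pi_j-\bar\pi)(da|z)\,(K_{\pi_j}-K)(ds|z)\,q_{\pi_j}(dz).
\end{equation}
\end{lemma}

\begin{proof}
Without the terms in $K$, this is the weighted sum of \eqref{E:pdl} over the pairs $(\pi_j,\bar\pi)$. The terms in $K$ add up to zero, since $\alpha_jq_{\pi_j}=w_j\bar q$ and $\sum_jw_j(z)(\pi_j-\bar\pi)(\cdot|z)=0$.
\end{proof}

For the converse, let Assumption~\ref{A:dens} hold. By \eqref{E:flow}, $q_\pi\ll\nu$ for all $\pi$. For a deterministic policy $\sigma$, let $Z_\sigma=\{dq_\sigma/d\nu>0\}$. On $Z_\sigma$ we have $q_\pi\ll\nu\ll q_\sigma$. Hence the following quantity does not depend on the choice of versions:
\[
\beta(\sigma,\pi)=\int_{Z_\sigma}u^\sigma_\pi\,\tv(K_\pi,K_\sigma)\,dq_\pi,
\qquad\text{where}\quad u_\pi^\sigma(z)=1-\pi(\{\sigma(z)\}|z).
\]
We first show that $\beta$ detects every failure of sufficiency. The difficulty is that randomized policies might reach observations that no deterministic policy reaches.

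\begin{lemma}\label{L:witness}
Under Assumption~\ref{A:dens}, if $\beta(\sigma,\pi)=0$ for all deterministic $\sigma$ and all $\pi\in\Pi$, then $\phi$ is sufficient.
\end{lemma}

\begin{proof}
Fix $\sigma$ and $\pi$. Let $\chi$ be the uniform law on two distinct actions, and let $\pi^\tau=(1-\tau)\pi+\tau\chi$ for $\tau\in(0,1)$. Then $u^\sigma_{\pi^\tau}\ge\tau/2$ everywhere, so $K_{\pi^\tau}=K_\sigma$ holds $q_{\pi^\tau}$-almost everywhere on $Z_\sigma$. By \eqref{E:diff}, $d_{\pi^\tau}\to d_\pi$ in total variation as $\tau\to0$. Passing to the limit yields
\begin{equation}\label{E:local}
d_\pi\big(B\cap\phi^{-1}(E)\big)=\int_EK_\sigma(B|z)\,q_\pi(dz)
\qquad\text{for all }B\subset\calS,\ E\subset Z_\sigma .
\end{equation}

Choose deterministic policies $\sigma_1,\sigma_2,\dots$ such that $W=\bigcup_nZ_{\sigma_n}$ has the largest $\nu$-measure among all such countable unions. Then
\begin{equation}\label{E:cover}
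q_\sigma(W)=1\quad\text{for every deterministic }\sigma .
\end{equation}
Define $K(\cdot|z)=K_{\sigma_n}(\cdot|z)$ for the least $n$ with $z\in Z_{\sigma_n}$, and $K(\cdot|z)=\mu$ outside $W$. By \eqref{E:local}, $K$ is a version of every $K_\pi$ on $W$. It remains to prove that $q_\pi(W)=1$ for every $\pi$.

Suppose that $q_\pi(W)<1$. By \eqref{E:flow} and \eqref{E:cover}, the first observation lies in $W$ almost surely. So under $\pi$ the observation moves from $W$ to $W^c$ at some step with positive probability. Setting $\ell(z,a)=\int p(\phi^{-1}(W^c)|s,a)\,K(ds|z)$, this means
\[
\int_W\int\ell(z,a)\,\pi(da|z)\,q_\pi(dz)>0 .
\]
There is a Borel map $\zeta$ such that $\zeta(z,U)$ has law $\pi(\cdot|z)$ when $U$ is uniform on $[0,1]$ \cite[Lemma 3.22]{kallenberg}. By Fubini's theorem, for some $v\in[0,1]$ the set $E=\{z\in W:\ell(z,\zeta(z,v))>0\}$ has $q_\pi(E)>0$. Then $\nu(E)>0$, and so $q_{\sigma_n}(E)>0$ for some $n$.

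Let $\sigma$ equal $\zeta(\cdot,v)$ on $E$ and $\sigma_n$ elsewhere. The processes under $\sigma$ and $\sigma_n$ have the same law up to the first visit to $E$. Hence $q_\sigma(E)>0$. Since $K$ is a version of $K_\sigma$ on $W$, equation \eqref{E:flow} gives
\[
q_\sigma(W^c)\ge\gamma\int_E\ell(z,\sigma(z))\,q_\sigma(dz)>0,
\]
which contradicts \eqref{E:cover}.
\end{proof}

We now turn $\beta>0$ into a reward that pays at most quadratically for deviating from $\sigma$. The idea is that an agent must deviate once to change the hidden conditional law, and a second time to profit from the change.

\begin{lemma}\label{L:quad}
Let Assumption~\ref{A:dens} hold and let $\beta=\beta(\sigma,\pi)>0$. Put $N=\{(s,a):a\ne\sigma(\phi(s))\}$. There are a bounded reward $r$ that vanishes outside $N$ and a constant $C\ge1$ such that
\[
\int r\,d\rho_\pi\ge\frac\beta2,
\qquad\text{and}\qquad
\int r\,d\rho_{\pi'}\le C\rho_{\pi'}(N)^2\quad\text{for all }\pi'\in\Pi .
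\]
\end{lemma}

\begin{proof}
Let $B$ be a Hahn positive set of the signed measure $\int_{Z_\sigma}(K_\pi-K_\sigma)(\cdot|z)\,q_\pi(dz)$. Both kernels are carried by $\phi^{-1}(z)$ for $q_\pi$-almost every $z\in Z_\sigma$. Comparing the measures of $B\cap\phi^{-1}(E)$ and $B'\cap\phi^{-1}(E)$ for all $E\subset Z_\sigma$ therefore shows that $(K_\pi-K_\sigma)(B|z)\ge(K_\pi-K_\sigma)(B'|z)$ almost everywhere, for each $B'$. Letting $B'$ run through a countable generating algebra, we get
\begin{equation}\label{E:hahn}
(K_\pi-K_\sigma)(B|z)=\tv(K_\pi,K_\sigma)(z)\quad\text{for $q_\pi$-almost every }z\in Z_\sigma .
\end{equation}
Define $f(s)=\one_{Z_\sigma}(\phi(s))\,[\one_B(s)-K_\sigma(B|\phi(s))]$. Then $|f|\le1$, and
\begin{equation}\label{E:center}
\int_Nf\,d\rho_\pi=\beta,\qquad
\int f(s)\,g(\phi(s))\,d_\sigma(ds)=0\quad\text{for every bounded }g .
\end{equation}

For $x=(s,a)$ define the signed measure
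\[
M_x=\gamma\,\big[p(\cdot|s,a)-p(\cdot|s,\sigma(\phi(s)))\big]\sum_{t\ge0}\gamma^tP_\sigma^t .
\]
It satisfies $|M_x|(\calS)\le2\gamma/(1-\gamma)$, and \eqref{E:diff} gives $d_{\pi'}-d_\sigma=\int_NM_x\,\rho_{\pi'}(dx)$ for all $\pi'$. The signed measure $\phi_\#(fM_x)$ is absolutely continuous with respect to $\nu$ by Assumption~\ref{A:dens}, and it is carried by $Z_\sigma$. So it has a density $H(x,\cdot)$ with respect to $q_\sigma$. A dominated kernel on a standard Borel space has a jointly measurable density \cite[V.58]{dm}, so we take $H$ jointly Borel. Note that $\int|H(x,z)|\,q_\sigma(dz)\le2\gamma/(1-\gamma)$.

Fix $\pi'$ and write $u=u^\sigma_{\pi'}$. By \eqref{E:center},
\begin{equation}\label{E:bilinear}
\int_Nf\,d\rho_{\pi'}=\int f(s)\,u(\phi(s))\,(d_{\pi'}-d_\sigma)(ds)
=\int_N\int H(x,z)\,u(z)\,q_\sigma(dz)\,\rho_{\pi'}(dx).
\end{equation}
We have $u=\tv(\pi',\sigma)$ and $\int u\,dq_{\pi'}=\rho_{\pi'}(N)$. Hence \eqref{E:diff} gives
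\begin{equation}\label{E:small}
\int u\,dq_\sigma\le\rho_{\pi'}(N)+\tv(d_{\pi'},d_\sigma)\le\frac{\rho_{\pi'}(N)}{1-\gamma}.
\end{equation}

The density $H$ may be unbounded, so we subtract its tail from the reward. For $L\ge1$ let
\[
k_L(x)=\int(H(x,z)-L)_+\,q_\sigma(dz).
\]
These functions are uniformly bounded and decrease to zero pointwise as $L\to\infty$. Choose $L$ with $\int k_L\,d\rho_\pi\le\beta/2$, and set $r=(f-k_L)\one_N$. This choice does not depend on $\pi'$, and $\int r\,d\rho_\pi\ge\beta/2$. Since $0\le u\le1$, we have $Hu\le Lu+(H-L)_+$. Thus \eqref{E:bilinear} and \eqref{E:small} give
\[
\int r\,d\rho_{\pi'}\le L\,\rho_{\pi'}(N)\int u\,dq_\sigma\le\frac{L}{1-\gamma}\,\rho_{\pi'}(N)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Assume (a), and use the common kernel $K$ in Lemma~\ref{L:mix}. The right side of \eqref{E:mix} vanishes for every $r$, and $\bar\pi$ does not depend on $r$. So $\rho_{\bar\pi}=\sum_j\alpha_j\rho_{\pi_j}$, which proves (b). Under (b), every point of $\calV$ is the value vector of a policy, and Proposition~\ref{P:hull} gives (c). Statement (d) is a special case of (c). Also (b) implies (e), because a local maximum of a linear function on a convex set is global.

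Now let Assumption~\ref{A:dens} hold and let (a) fail. It is enough to show that (d) and (e) fail. Lemma~\ref{L:witness} gives $\sigma,\pi$ with $\beta=\beta(\sigma,\pi)>0$. Take $r,N,C$ from Lemma~\ref{L:quad}, and put $y=\beta/(4C)\in(0,1)$.

Consider \eqref{P} with $r_0=r$, $r_1=-\one_N$ and $c_1=-y/(1-\gamma)$. The constraint reads $\rho_{\pi'}(N)\le y$, and $\sigma$ satisfies it strictly. Lemma~\ref{L:quad} gives $(1-\gamma)P^\star\le Cy^2=y\beta/4$. The mixture $(1-y)\rho_\sigma+y\rho_\pi$ also satisfies the constraint, so $(1-\gamma)D^\star\ge y\beta/2$ by Proposition~\ref{P:hull}. Thus (d) fails.

Finally, let $r'=r-(\beta/4)\one_N$. Then $\int r'd\rho_\sigma=0$ and $\int r'd\rho_\pi\ge\beta/4$. If $\tv(\rho_{\pi'},\rho_\sigma)\le y$, then $\rho_{\pi'}(N)\le y$, and Lemma~\ref{L:quad} gives $\int r'd\rho_{\pi'}\le0$. So $\rho_\sigma$ is a local maximum that is not global, and (e) fails.
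\end{proof}

The constraint that exposes the gap is a natural one. It limits how often the agent may depart from a deterministic baseline.

\section{The Price of Insufficiency Is a Product of Two Errors}

We now measure how far an observation is from being sufficient, and we also allow the policies to be parametrized.

\begin{definition}
A \emph{decoder} is a probability kernel $K$ from $\calZ$ to $\calS$ such that, for every $\pi$, $K(\phi^{-1}(z)|z)=1$ for $q_\pi$-almost every $z$. The \emph{deficiency} of $\phi$ is
\[
\delta=\inf_{K\text{ a decoder}}\delta(K),\qquad
\delta(K)=\sup_{\pi\in\Pi}\int\tv(K_\pi,K)\,dq_\pi .
\]
\end{definition}

Decoders exist under Assumption~\ref{A:dens}. Indeed, a countable mixture of the $q_\pi$ dominates all of them \cite{halmos}, and one can disintegrate the corresponding mixture of the $d_\pi$.

\begin{definition}
Let $\epsilon\ge0$. A family $\{\pi_\theta\}\subset\Pi$ is \emph{$\epsilon$-accurate} if for every $\pi\in\Pi$ there is $\theta$ with $\int\tv(\pi,\pi_\theta)\,dq_\pi\le\epsilon$.
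\end{definition}

This asks only for approximation of policies of the observation, and only on average. The class $\Pi$ itself is $0$-accurate. Let $P_\theta^\star$ and $D_\theta^\star$ be the values of \eqref{P} and \eqref{D} with $\Pi$ replaced by $\{\pi_\theta\}$.

The second error measures how much the hidden part of the state affects the comparison between actions. Let $\omega_i:\calZ\to\R_+$ be bounded and satisfy
\begin{equation}\label{E:omega}
\big|Q_{r_i}^\pi(s,a)-Q_{r_i}^\pi(s,a')-Q_{r_i}^\pi(s',a)+Q_{r_i}^\pi(s',a')\big|\le\omega_i(z)
\end{equation}
for all $\pi\in\Pi$, all actions $a,a'$ and all $s,s'\in\phi^{-1}(z)$. With $b_i=\sup r_i-\inf r_i$, the choice $\omega_i=2b_i/(1-\gamma)$ is always valid.

\begin{theorem}\label{T:product}
Let $K$ be a decoder and let $\{\pi_\theta\}$ be $\epsilon$-accurate. For $i=0,\dots,m$ put
\begin{equation}\label{E:e}
e_i=\frac1{1-\gamma}\sup_{\pi\in\Pi}\int\omega_i\,\tv(K_\pi,K)\,dq_\pi+\frac{b_i\,\epsilon}{(1-\gamma)^2}
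\ \le\ \frac{\delta(K)\,\|\omega_i\|_\infty}{1-\gamma}+\frac{b_i\,\epsilon}{(1-\gamma)^2}.
\end{equation}
\begin{itemize}
\item[(i)] If $D^\star>-\infty$, then for each $\eta>0$ some $\theta$ satisfies $V_0(\pi_\theta)\ge D^\star-e_0-\eta$ and $V_i(\pi_\theta)\ge c_i-e_i-\eta$ for $i\ge1$.
\item[(ii)] Suppose that \eqref{P} with thresholds $c_i+e_i$ satisfies Slater's condition, and let $\lambda^e$ solve its dual problem. Then
\[
0\le D_\theta^\star-P_\theta^\star\le D^\star-P^\star_\theta\le e_0+\sum_{i=1}^m\lambda_i^e\,e_i .
\]
\end{itemize}
For every $\gamma$, the bound in (ii) becomes false if it is multiplied by a constant smaller than one, even for $\epsilon=0$.
\end{theorem}

The two errors are multiplied observation by observation. So for $\epsilon=0$ and under Slater's condition, the gap is zero if at each observation one of them vanishes. It need not be the same one everywhere. When both are small, the gap is of second order.

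\begin{corollary}\label{C:grid}
Let $\calS=[0,1]^n$, and let $\phi(s)$ be the cell containing $s$ in a grid whose cells have diameter at most $h$. Suppose that $\mu$ and all $p(\cdot|s,a)$ have $L$-Lipschitz densities, that each $r_i(\cdot,a)$ is $L$-Lipschitz, and that $\tv(p(\cdot|s,a),p(\cdot|s',a))\le L\|s-s'\|$. Then Theorem~\ref{T:product} holds for the class $\Pi$ with
\[
e_i\le\frac{(1+b_i)L^2h^2}{(1-\gamma)^2}.
\]
\end{corollary}

For a fixed Slater margin the multipliers stay bounded as $h\to0$, so the gap is $O(h^2)$. This rate cannot be obtained by comparing with the fully observed optimum, because aggregation can lose order $h$ in value. For instance, take independent uniform states, actions $a=\pm1$ and reward $a\psi(s)$, where $\psi$ is a sawtooth of height of order $h$ with mean zero on each cell.

For $\phi(s)=s$, only the term in $\epsilon$ remains, and we obtain a version of \cite[Theorem 2]{paternain} that controls $P_\theta^\star$ as well as $D^\star_\theta$. The bound printed there has one factor $(1-\gamma)^{-1}$, because its proof omits the normalization between values and occupation measures. The square is needed. Suppose that the agent earns $1$ per step until it takes a fatal action, and that every $\pi_\theta$ takes this action with probability at least $\epsilon$. Then the loss is $\gamma\epsilon/[(1-\gamma)(1-\gamma+\gamma\epsilon)]$.

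The deficiency also gives a lower bound in each individual model. To state it without multipliers, we count errors in the objective and in the constraints alike. Let $\Gamma$ be the infimum of the numbers $t\ge0$ with the following property: for every problem \eqref{P} with any $m$, with $|r_i|\le1$ and with $D^\star>-\infty$, some $\pi\in\Pi$ satisfies $V_0(\pi)\ge D^\star-t$ and $V_i(\pi)\ge c_i-t$ for $i\ge1$. Slater's condition is not imposed here.

\begin{theorem}\label{T:twosided}
Suppose that $\phi_\#p(\cdot|s,a)\le\kappa\,\phi_\#\mu$ for some constant $\kappa$ and all $(s,a)$. Then
\[
\frac{1-\gamma}{60\,\kappa^2}\,\delta\ \le\ \Gamma\ \le\ \frac{4}{(1-\gamma)^2}\,\delta .
\]
\end{theorem}

\section{Testing Whether the Duality Gap Vanishes}

Each statement in Theorem~\ref{T:main} involves infinitely many policies or rewards. In a finite model it is enough to examine $|\calZ||\calA|+1$ policies, as Algorithm~\ref{A:test} does.

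\begin{algorithm}[ht]
\caption{Sufficiency test}\label{A:test}
\begin{algorithmic}[1]
\State Let $\pi^0$ choose actions uniformly. Delete the states with $d_{\pi^0}(s)=0$ and the observations with $q_{\pi^0}(z)=0$. Set $K=K_{\pi^0}$.
\For{$(z,a)\in\calZ\times\calA$}
\State Let $\pi^{z,a}$ play $a$ at $z$ and agree with $\pi^0$ elsewhere.
\State Reject if $d_{\pi^{z,a}}(s)\ne K(s|\phi(s))\,q_{\pi^{z,a}}(\phi(s))$ for some $s$.
\EndFor
\State Accept.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:test}
Let $\calS,\calA,\calZ$ be finite. Algorithm~\ref{A:test} accepts if and only if the equivalent statements of Theorem~\ref{T:main} hold. For rational data it runs in polynomial time. If it accepts, then \eqref{P} reduces to a linear program in $|\calZ||\calA|$ variables.
\end{theorem}

\section{Examples}\label{S:examples}

\textbf{Sufficiency and the Markov property.} If the transitions do not depend on the action, then $d_\pi$ does not depend on $\pi$. Every observation is then sufficient, whether or not it is Markov. For a controlled example, let $s=(z,w)$ and $\phi(s)=z$, where $z$ is a controlled Markov chain and $w$ is an independent stationary Markov disturbance. This observation is sufficient, so the gap is zero under Slater's condition however the rewards depend on $w$.

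In the other direction, let $\calS=\calA=\{0,1\}$, $s_0=0$ and $s_{t+1}=a_t$, and let $\phi$ be constant. The observation process is trivially Markov. A policy is the probability $u$ of action $1$. For $r_0(s,a)=sa$ we have $(1-\gamma)V_0=\gamma u^2$. Use $r_1(s,a)=-a$ to impose $u\le1/2$. Then $(1-\gamma)P^\star=\gamma/4$, while $(1-\gamma)D^\star=\gamma/2$.

\textbf{Assumption~\ref{A:dens} cannot be dropped.} Append to the last model an observed coordinate $U$ that is uniform on $[0,1]$ and never changes. The law of the hidden bit given $U$ still depends on the policy, so (a) fails. Each value vector is an integral over $U$. By Lyapunov's convexity theorem, any convex combination of two value vectors is attained by using one policy on a suitable set of values of $U$ and the other on its complement. Hence (c) holds, by Proposition~\ref{P:hull}.

\textbf{The constant in Theorem~\ref{T:product} is optimal.} Let $\calA=\{1,\dots,n\}$ with $n\ge3$. There are an initial state $o$, middle states $(k,\pm)$ for $1\le k\le n$, and three absorbing states where $r_0$ equals $+1$, $-1$ and $0$. Elsewhere $r_0=0$. The middle states share one observation $z$, and all other states are observed exactly.

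At $o$, action $j$ leads to $(j,+)$ with probability $1/n$, and to each $(k,\pm)$ with $k\ne j$ with probability $1/(2n)$. At $(k,\pm)$, action $k$ leads to the absorbing state $\pm1$, and the other actions lead to the absorbing state $0$. Writing $x_k=\pi(k|o)$ and $y_k=\pi(k|z)$, we find
\[
V_0(\pi)=\frac{\gamma^2}{n(1-\gamma)}\sum_kx_ky_k,\qquad
q_\pi(z)=\gamma(1-\gamma),\qquad
K_\pi\big((k,\pm)|z\big)=\frac{1\pm x_k}{2n}.
\]
Let $K(\cdot|z)$ be uniform, so that $\tv(K_\pi,K)(z)=1/(2n)$. Since $Q_{r_0}^\pi((k,\pm),a)=\pm\gamma\one\{a=k\}/(1-\gamma)$, we may take $\omega_0(z)=2\gamma/(1-\gamma)$. For the class $\Pi$ this gives $e_0=\gamma^2/(n(1-\gamma))$.

Impose $x_j\le2/n$ for all $j$ through the rewards $r_j=-\one\{s=o,a=j\}$. Then $\omega_j=0$ and $e_j=0$, and the uniform policy is strictly feasible. The bound in Theorem~\ref{T:product}(ii) is therefore $e_0$. Every feasible policy has $V_0\le2e_0/n$. The uniform mixture of the $n$ policies with $x_j=y_j=1$ is feasible and has value $e_0$. So $D^\star-P^\star\ge(1-2/n)\,e_0$, and $n$ is arbitrary.

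\section{Discussion}

For policies that act on an observation, in a model with densities, strong duality for all rewards is equivalent to statistical sufficiency of that observation. Restricting attention to one constraint gains nothing. The same condition is equivalent to the absence of spurious local maxima. This links the two facts that the analysis of primal-dual methods in \cite{paternain} needs, namely a small duality gap and a nearly global maximization of the Lagrangian.

The results have limits. The converse concerns all rewards, and particular rewards can have zero gap with an insufficient observation, as Theorem~\ref{T:product} shows. For a fixed network acting on the observation we give only an upper bound. The two sides of Theorem~\ref{T:twosided} agree in their dependence on $\delta$, but we have not determined the best dependence on $\gamma$ and $\kappa$ in the lower bound. Finally, as in the fully observed case, a zero gap does not make every maximizer of the Lagrangian feasible.

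\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{T:product}]
We first show that for every $v\in\calV$ there is $\theta$ with
\begin{equation}\label{E:match}
|V_i(\pi_\theta)-v_i|\le e_i,\qquad i=0,\dots,m .
\end{equation}
Write $v_i=\sum_j\alpha_jV_i(\pi_j)$, and take $\bar\pi$ from Lemma~\ref{L:mix}. Fix $j$ and an observation $z$ at which $K_{\pi_j}$ and $K$ are both carried by $\phi^{-1}(z)$. By the Jordan decomposition, $(K_{\pi_j}-K)(\cdot|z)$ equals $\tv(K_{\pi_j},K)(z)$ times a difference of two probability measures on $\phi^{-1}(z)$. Also $(\pi_j-\bar\pi)(\cdot|z)$ is a difference of two probability measures on $\calA$. Integrating \eqref{E:omega} against the product of these four measures gives
\[
\Big|\iint Q_{r_i}^{\bar\pi}(s,a)\,(\pi_j-\bar\pi)(da|z)\,(K_{\pi_j}-K)(ds|z)\Big|
\le\omega_i(z)\,\tv(K_{\pi_j},K)(z).
\]
By \eqref{E:mix}, $|V_i(\bar\pi)-v_i|$ is at most the first term of $e_i$. Next choose $\theta$ with $\int\tv(\bar\pi,\pi_\theta)\,dq_{\bar\pi}\le\epsilon$. The function $Q^{\pi_\theta}_{r_i}$ takes values in an interval of length $b_i/(1-\gamma)$. So \eqref{E:pdl} gives $|V_i(\bar\pi)-V_i(\pi_\theta)|\le b_i\epsilon/(1-\gamma)^2$. This proves \eqref{E:match}.

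For (i), apply \eqref{E:match} to a point of $\calV$ that is within $\eta$, in every coordinate, of a maximizer in Proposition~\ref{P:hull}.

For (ii), the first inequality is weak duality, and the second holds because $\{\pi_\theta\}\subset\Pi$. Let $D_e^\star$ be the dual value of \eqref{P} with thresholds $c_i+e_i$. By Proposition~\ref{P:hull}, there are $v\in\calV$ with $v_i\ge c_i+e_i$ for $i\ge1$ and with $v_0$ arbitrarily close to $D_e^\star$. The policies given by \eqref{E:match} then satisfy the original constraints. Hence
\[
P_\theta^\star\ge D_e^\star-e_0=D(\lambda^e)-\sum_{i=1}^m\lambda_i^ee_i-e_0\ge D^\star-\sum_{i=1}^m\lambda_i^ee_i-e_0 .
\]
The optimality of the constant is proved in Section~\ref{S:examples}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:grid}]
Let $K(\cdot|z)$ be uniform on the cell $z$. By \eqref{E:flow}, each $d_\pi$ has an $L$-Lipschitz density. The integral $\int\tv(K_\pi,K)\,dq_\pi$ is half the $L^1$ distance between this density and its cellwise average. So $\delta(K)\le Lh/2$. For $s,s'$ in the same cell, the Bellman equation gives
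\[
|Q^\pi_{r_i}(s,a)-Q^\pi_{r_i}(s',a)|\le Lh+\gamma Lh\frac{b_i}{1-\gamma}\le\frac{(1+b_i)Lh}{1-\gamma}.
\]
Take $\omega_i$ equal to twice the last quantity in \eqref{E:e}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:twosided}]
The upper bound is Theorem~\ref{T:product}(i) with $\epsilon=0$ and $\omega_i=4/(1-\gamma)$, followed by an infimum over decoders.

For the lower bound, note that $\kappa\ge1$ and that Assumption~\ref{A:dens} holds with $\nu=\phi_\#\mu$. By \eqref{E:flow},
\begin{equation}\label{E:comparable}
(1-\gamma)\nu\le q_\pi\le\kappa\nu\qquad\text{for all }\pi .
\end{equation}
So we may take $Z_\sigma=\calZ$, and every $K_\sigma$ is a decoder. Let $\beta^\star=\sup_{\sigma,\pi}\beta(\sigma,\pi)$.

\emph{Step 1: $\beta^\star\ge(1-\gamma)\delta/(3\kappa)$.} Let $\sigma_0,\sigma_1$ be constant policies with distinct actions. For every $\pi$ we have $u_\pi^{\sigma_0}+u_\pi^{\sigma_1}\ge1$, and so
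\[
\tv(K_\pi,K_{\sigma_0})\le u_\pi^{\sigma_0}\tv(K_\pi,K_{\sigma_0})+u_\pi^{\sigma_1}\tv(K_\pi,K_{\sigma_1})+\tv(K_{\sigma_1},K_{\sigma_0}).
\]
Integrate against $q_\pi$. The first two terms contribute at most $\beta^\star$ each. Since $q_\pi\le\kappa q_{\sigma_1}/(1-\gamma)$ and $u^{\sigma_0}_{\sigma_1}=1$, the third contributes at most $\kappa\beta(\sigma_0,\sigma_1)/(1-\gamma)$. Thus $\delta\le\delta(K_{\sigma_0})\le3\kappa\beta^\star/(1-\gamma)$.

\emph{Step 2: $\Gamma\ge\beta(\sigma,\pi)/(20\kappa)$ for all $\sigma,\pi$.} We may assume $\beta(\sigma,\pi)>0$. Take $N$ and $B$ from Lemma~\ref{L:quad} and its proof. Let $\bar\rho=(\rho_\sigma+\rho_\pi)/2$, with state marginal $\bar d$. Under $\bar d$, the conditional law of the state is $\bar K=wK_\sigma+(1-w)K_\pi$, where
\[
w=\frac{dq_\sigma}{d(q_\sigma+q_\pi)}\ge\frac{1-\gamma}{2\kappa}
\]
by \eqref{E:comparable}. Put $\bar f(s)=\one_B(s)-\bar K(B|\phi(s))$. By \eqref{E:hahn},
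\begin{equation}\label{E:iota}
I:=\int_N\bar f\,d\bar\rho=\frac12\int u^\sigma_\pi\,w\,\tv(K_\pi,K_\sigma)\,dq_\pi\ge\frac{(1-\gamma)\beta(\sigma,\pi)}{4\kappa}.
\end{equation}

For $x\in\calS\times\calA$, let $J(x)\in L^1(\nu)$ be the density of $\phi_\#(\bar f\,p(\cdot|x))$. Since the density can be taken jointly Borel, $J$ is a Borel map into the unit ball of the separable space $L^1(\nu)$. Under $\bar d$, the function $\bar f$ has conditional mean zero given the observation. The pair $(\bar d,\bar\rho)$ also satisfies \eqref{E:flow}. So for every $\pi'\in\Pi$,
\begin{equation}\label{E:J}
\int_N\bar f\,d\rho_{\pi'}
=\int\bar f(s)\,u^\sigma_{\pi'}(\phi(s))\,(d_{\pi'}-\bar d)(ds)
=\gamma\Big\langle\int J\,d(\rho_{\pi'}-\bar\rho),\,u^\sigma_{\pi'}\Big\rangle
\le\Big\|\int J\,d(\rho_{\pi'}-\bar\rho)\Big\|_1 .
\end{equation}

Fix $\eta>0$. Choose a finitely valued Borel map $J'$ into the unit ball with $\int\|J-J'\|_1\,d\bar\rho\le\eta$. The values of $J'$ span a finite-dimensional space. So there are $\psi_1,\dots,\psi_k$ in the unit ball of $L^\infty(\nu)$ such that $\|v\|_1\le2\max_l|\langle v,\psi_l\rangle|$ on that space. The functions
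\[
\bar f\one_N,\qquad \tfrac12\|J-J'\|_1,\qquad\langle J',\psi_1\rangle,\ \dots,\ \langle J',\psi_k\rangle
\]
map $\calS\times\calA$ into $[-1,1]$. Use each of them and its negative as a constraint reward $r_i$, with threshold $(1-\gamma)^{-1}\int r_i\,d\bar\rho$, and let $r_0=0$. Then $D^\star=0$ by Proposition~\ref{P:hull}.

Let $t>\Gamma$ and $\tau=(1-\gamma)t$. By the definition of $\Gamma$, there is $\pi'$ such that the integrals of each listed function under $\rho_{\pi'}$ and $\bar\rho$ differ by at most $\tau$. By \eqref{E:J},
\[
I-\tau\le\Big\|\int J'\,d(\rho_{\pi'}-\bar\rho)\Big\|_1+\int\|J-J'\|_1\,d(\rho_{\pi'}+\bar\rho)
\le2\tau+(2\tau+2\eta).
\]
Letting $\eta\to0$ and $t\to\Gamma$ gives $I\le5(1-\gamma)\Gamma$. With \eqref{E:iota} this proves Step 2. The two steps together give the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:test}]
Assumption~\ref{A:dens} holds because $\calZ$ is finite. No policy visits a deleted state, and the remaining states are closed under all transitions. If $\phi$ is sufficient, the common kernel must be $K=K_{\pi^0}$, so the algorithm accepts.

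Conversely, suppose that it accepts. For $\xi\in\R^{\calZ\times\calA}$ put $\hat\xi(s,a)=K(s|\phi(s))\,\xi(\phi(s),a)$. Let $\mathcal F$ be the affine set of all $\xi$ that satisfy
\[
\sum_a\hat\xi(s',a)=(1-\gamma)\mu(s')+\gamma\sum_{s,a}\hat\xi(s,a)\,p(s'|s,a)\qquad\text{for all }s'.
\]
Summing these equations over each set $\phi^{-1}(z')$ gives the flow equations of the MDP on $\calZ$ with initial law $\phi_\#\mu$ and kernel $\bar p(z'|z,a)=\sum_sK(s|z)\,p(\phi^{-1}(z')|s,a)$. Let $\mathcal G\supset\mathcal F$ be their solution set. We claim that $\mathcal F=\mathcal G$.

Define $(T\xi)(z,a)=\xi(z,a)-|\calA|^{-1}\sum_{a'}\xi(z,a')$. The map $T$ is injective on $\mathcal G$. Indeed, if $\xi,\xi'\in\mathcal G$ and $T\xi=T\xi'$, then $(\xi-\xi')(z,a)=y(z)$ for some vector $y$. The flow equations give $y=\gamma y\bar P$, where $\bar P$ is the stochastic matrix of the uniform policy under $\bar p$. Hence $y=0$.

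Since the algorithm accepts, the array $q_\pi(z)\pi(a|z)$ lies in $\mathcal F$ for $\pi=\pi^0$ and for each $\pi=\pi^{z,a}$. For $\pi^0$, its image under $T$ is zero. For $\pi^{z,a}$, the image vanishes outside row $z$, and in that row it equals $q_{\pi^{z,a}}(z)(\one_{\{a\}}-|\calA|^{-1})$. Here $q_{\pi^{z,a}}(z)>0$, because $\pi^{z,a}$ and $\pi^0$ agree until $z$ is first observed. These images span the range of $T$. The affine set $T(\mathcal F)$ contains them and contains zero, so it is the whole range. Injectivity on $\mathcal G$ now gives $\mathcal F=\mathcal G$.

Given $\pi\in\Pi$, let $\xi(z,a)=y(z)\pi(a|z)$ be its occupation measure under $\bar p$. Then $\xi\in\mathcal G=\mathcal F$. So $d(s)=K(s|\phi(s))\,y(\phi(s))$ solves $d=(1-\gamma)\mu+\gamma dP_\pi$, whose only solution is $d_\pi$. Thus $\phi$ is sufficient and $\rho_\pi=\hat\xi$.

The nonnegative points of $\mathcal G$ are exactly the occupation measures of the MDP with kernel $\bar p$ \cite{altman}. So \eqref{P} is a linear program over these points. The algorithm solves at most $|\calZ||\calA|+1$ linear systems of size at most $|\calS|$, which takes polynomial time.
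\end{proof}

\end{document}
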